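\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{thmA}{Theorem A1}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

\title{A Duality Proof of Density Convergence\\ for Stochastic port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Lin and Feng showed that the density of a stochastic port-Hamiltonian system converges narrowly to the Gibbs density. The setting is a well-posed Fokker-Planck-Kolmogorov equation with smooth coefficients, an integrable Gibbs weight, a divergence-free interconnection matrix, and damping matched to the noise. The equilibrium is assumed to be the only trajectory of positive densities without dissipation. We give a simpler proof in this setting. A quadratic energy estimate gives convergence against one family of test functions, and the Hahn-Banach theorem shows that this family is large enough. Neither relative entropy nor LaSalle's principle is needed. The proof also removes two further hypotheses of the original theorem, preservation of positivity and finite initial entropy, and gives convergence against every bounded measurable function.
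\end{abstract}

\section{Introduction}

One way to steer an ensemble of deterministic systems to a target distribution is to make its density imitate that of a diffusion with the right equilibrium. Wu, Lin and Feng \cite{WLF} carry this out with a stochastic port-Hamiltonian system as the reference diffusion. Their design rests on a convergence theorem \cite[Theorem 1]{WLF}: under four structural assumptions, recalled below as H1--H4, every admissible density of finite relative entropy tends to the Gibbs density $\pi$. The noise may be degenerate, and no growth condition is placed on the coefficients.

The proof in \cite{WLF}, which is the only one we know of, treats the density flow as a general dynamical system on a space of measures. After computing the dissipation of relative entropy, it uses the lower semicontinuity of a degenerate Fisher information, the narrow continuity of the flow in its initial datum, the compactness of entropy sublevel sets, and LaSalle's principle in a metrizable space.

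These tools can be avoided because the flow is linear. We fix one solution and consider the test functions against which it converges to $\pi$. They form a vector space that is stable under the adjoint flow, and an energy estimate supplies an explicit family of its elements. If the space were not dense, a small bounded function $w\ne0$ would annihilate it. The density $\pi(1+w)$ would then be positive and would evolve without dissipation, which H4 forbids.

The closest earlier idea is the principle from linear systems theory that dissipation and approximate observability imply weak stability. It goes back to Foguel \cite{Foguel}, Benchimol \cite{Benchimol} and O'Brien \cite{OBrien}; see also \cite[Chapter 5]{TW}. Testing convergence on a subspace and identifying its annihilator is also the pattern of F.~Riesz's proof of the mean ergodic theorem. We run this argument in the $L^1$--$L^\infty$ pairing instead of a Hilbert space, so that a hypothesis about positive densities applies directly to the annihilator. The quadratic energy identity is classical (see \cite{AAS}), and Vladimirov \cite{Vlad} recently used it to prove strict decrease of the $\chi^2$-divergence for stochastic Hamiltonian systems. For the LaSalle approach to nonlinear Fokker-Planck equations and gradient flows, see \cite{BR,CGW}.

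This note makes two contributions.
\begin{enumerate}
\item It proves \cite[Theorem 1]{WLF} from an energy estimate, Barbalat's lemma and the Hahn-Banach theorem. The integration by parts behind the estimate is justified by a standard cutoff; the corresponding step in \cite{WLF} is formal.
\item It shows that, for a smooth and well-posed equation, H1, H2 and H4 suffice. Assumption H3 and finiteness of the entropy are not used, and the test functions need not be continuous.
\end{enumerate}

Section \ref{sec:problem} fixes the equation and the notion of solution. Section \ref{sec:main} states and proves the theorem. The cutoff is in the Appendix.

\emph{Notations}: $\mathscr{P}_+(\R^n)$ is the set of strictly positive probability densities, and $C_c^\infty$ denotes smooth compactly supported functions on $\R^n$. The spaces $L^p$ and norms $\|\cdot\|_p$ refer to the probability measure $\pi(x)\dd x$, and $\ip{f}{g}=\int f\cdot g\,\pi\dd x$.

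\section{Problem formulation}\label{sec:problem}

Let $H:\R^n\to\R$, $J=-J^\top:\R^n\to\R^{n\times n}$, $R=R^\top:\R^n\to\R^{n\times n}$ and $h:\R^n\to\R^{n\times d}$ be smooth. In \cite{WLF}, the density of the system $dx=(J-R)\nabla H\,dt+h\,dW$ is governed by the Fokker-Planck-Kolmogorov (FPK) equation
\begin{equation}\label{eq:FPK}
\partial_t\rho=-\dv\Bigl\{\rho(J-R)\nabla H-\tfrac12hh^\top\nabla\rho\Bigr\}.
\end{equation}
The hypotheses and the proof in \cite{WLF} concern this equation, and so do ours.\footnote{In It\^o's convention, \eqref{eq:FPK} is the forward equation of the system after $\frac12\dv(hh^\top)$ is added to the drift. This term vanishes when, for example, $h$ is constant.}

A \emph{solution} is a narrowly continuous curve $(\rho_t)_{t\ge0}$ of probability densities that satisfies \eqref{eq:FPK} in the sense of distributions. Here narrow convergence means convergence of the integrals of all bounded continuous functions. It is a standing assumption of \cite{WLF} that \eqref{eq:FPK} defines a flow on densities. We make the same assumption, in the following precise form: the equation is \emph{well posed}, that is, each initial density has exactly one solution. Remarks \ref{rem:KL} and \ref{rem:SDE} cover two other ways to define the flow.

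The problem is to show that every solution tends to the Gibbs density
\[
\pi=\frac{e^{-H}}{\int_{\R^n}e^{-H}\dd x}.
\]

\section{Stochastic port-Hamiltonian systems}\label{sec:main}

\subsection{Assumptions and convergence theorem}

We keep the labels of \cite{WLF}.

\medskip
\noindent\textbf{Assumption H1.} $e^{-H}$ is integrable on $\R^n$.

\smallskip
\noindent\textbf{Assumption H2.} $\sum_i\partial_iJ_{ij}=0$ for each $j$, and $R=\frac12hh^\top$.

\smallskip
\noindent\textbf{Assumption H3.} Strictly positive admissible initial densities stay strictly positive.

\smallskip
\noindent\textbf{Assumption H4.} Every subset of
\[
\mathscr{I}=\Bigl\{\rho\in\mathscr{P}_+(\R^n):h^\top\nabla\ln\frac{\rho}{\pi}=0\Bigr\}
\]
that is invariant under \eqref{eq:FPK} is contained in $\{\pi\}$.
\medskip

Two points about H4 should be made explicit.
\begin{itemize}
\item Invariant means forward invariant, which is how H4 is applied in \cite[Section 3.2]{WLF}. Remark \ref{rem:inv} treats the other common convention.
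\item Derivatives are distributional; Remark \ref{rem:smooth} shows why they must be. We apply H4 only when $u=\rho/\pi$ lies between two positive constants. For such $u$, the equation $h^\top\nabla\ln u=0$ is equivalent to $h^\top\nabla u=0$, since each says that $u$ is invariant under the local flows of the columns of $h$.
\end{itemize}

\begin{thm}\label{thm:main}
Let \eqref{eq:FPK} have smooth coefficients and be well posed, and let H1, H2 and H4 hold. Then, for every initial density $\rho_0$ and every bounded measurable $\varphi$,
\[
\lim_{t\to\infty}\int_{\R^n}\varphi\,\rho_t\dd x=\int_{\R^n}\varphi\,\pi\dd x .
\]
In particular, $\rho_t\to\pi$ narrowly.
\end{thm}

Theorem 1 of \cite{WLF} is the narrow convergence under the additional hypotheses H3 and $\mathrm{KL}(\rho_0\|\pi)=\int\rho_0\ln(\rho_0/\pi)\dd x<\infty$.

\subsection{Proof of Theorem \ref{thm:main}}

Write $\rho=\pi u$, so that $\rho\nabla H+\nabla\rho=\pi\nabla u$. By H2 and skew-symmetry, $\dv(J\nabla\rho)=0$. Hence \eqref{eq:FPK} takes the familiar form (cf.\ \cite{MCF})
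\begin{equation}\label{eq:u}
\pi\,\partial_tu=\dv\bigl(\pi(R-J)\nabla u\bigr).
\end{equation}
Explicitly, for every $\varphi\in C_c^\infty$,
\begin{equation}\label{eq:weak}
\frac{d}{dt}\ip{u_t}{\varphi}=\ip{u_t}{\mathcal{L}\varphi},
\qquad \mathcal{L}\varphi:=\pi^{-1}\dv\bigl(\pi(R+J)\nabla\varphi\bigr).
\end{equation}

The constant $u=1$ is a solution, and so are convex combinations and time shifts of solutions. By uniqueness, the maps $u_0\mapsto u_t$ therefore extend to a semigroup of positive linear operators $T_t$ on $L^1$ that preserve integrals and fix $1$. Since $|T_tf|\le T_t|f|$, they are contractions on both $L^1$ and $L^\infty$. Let $T_t^*:L^\infty\to L^\infty$ be the adjoint of $T_t:L^1\to L^1$.

Put $D=h^\top\nabla$ and $D^*\psi=-\pi^{-1}\dv(\pi h\psi)$, where $\psi$ always denotes an $\R^d$-valued $C_c^\infty$ function. Thus $Df=0$ means that $\ip{f}{D^*\psi}=0$ for all $\psi$. In Steps 1 and 2 we fix a nonnegative $u_0\in C_c^\infty$ with $\ip{u_0}{1}=1$, and set $u_t=T_tu_0$.

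\medskip
\emph{Step 1: $\ip{u_t}{D^*\psi}\to0$ for every $\psi$.}
Multiply \eqref{eq:u} by $2u$ and integrate by parts. The matrix $J$ drops out, leaving
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|u_t\|_2^2=-2\ip{\nabla u_t}{(R-J)\nabla u_t}=-\|Du_t\|_2^2 .
\end{equation}
We need only the following consequence of this identity and the Cauchy-Schwarz inequality. The Appendix proves it with no assumption on regularity or decay of $u_t$.

\begin{lem}\label{lem:energy}
$\displaystyle\int_0^\infty\ip{u_t}{D^*\psi}^2\dd t\le\|u_0\|_2^2\,\|\psi\|_2^2$.
\end{lem}

So $g(t)=\ip{u_t}{D^*\psi}$ is square integrable, and $g'$ is bounded by \eqref{eq:weak}. Then $(g^3)'=3g^2g'$ is integrable, so $g$ has a limit, which must be $0$. (This is Barbalat's lemma in the form given in \cite{Tao}.)

\medskip
\emph{Step 2: The space}
\[
V=\bigl\{\varphi\in L^\infty:\ \ip{u_t-1}{\varphi}\to0\text{ as }t\to\infty\bigr\}
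\]
\emph{is dense in $L^1$.}
It contains $1$. It contains every $D^*\psi$, by Step 1 and because $\ip{1}{D^*\psi}=0$. It is stable under each $T_s^*$, because $\ip{u_t-1}{T_s^*\varphi}=\ip{u_{t+s}-1}{\varphi}$.

If $V$ is not dense, the Hahn-Banach theorem gives $w\in L^\infty$ with $\|w\|_\infty=\frac12$ that annihilates $V$. In particular,
\[
\ip{w}{1}=0,\qquad
\ip{T_sw}{D^*\psi}=\ip{w}{T_s^*D^*\psi}=0\quad\text{for all }s\ge0\text{ and all }\psi .
\]
The first equality shows that $\pi(1+w)$ is a probability density. Its trajectory $\pi(1+T_sw)$ stays between $\frac12\pi$ and $\frac32\pi$, and by the second equality it stays in $\mathscr{I}$. Since $w\neq0$, this contradicts H4.

\medskip
\emph{Step 3: Approximation.}
Let $f=\rho_0/\pi$ and $\varphi\in L^\infty$ be arbitrary. For $u_0$ as above and $\varphi_0$ in the corresponding space $V$, the two contraction properties give
\[
\limsup_{t\to\infty}\,\bigl|\ip{T_tf-1}{\varphi}\bigr|
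\le\|f-u_0\|_1\,\|\varphi\|_\infty+\|u_0-1\|_\infty\,\|\varphi-\varphi_0\|_1 .
\]
Choose $u_0$ to make the first term small, and then use Step 2 to make the second term small. The left side is therefore $0$. \qed

\subsection{Remarks on the assumptions}

The proof above does not depend on these remarks.

\begin{rem}\label{rem:KL}
Suppose that well-posedness is known only for initial densities with $\mathrm{KL}(\rho_0\|\pi)<\infty$. The corresponding functions $\rho_0/\pi$ span a sublattice of $L^1$ that contains $L^\infty$. The operators $T_t$ are defined on this sublattice and extend to $L^1$ by continuity. The same proof then gives convergence for all these densities.
\end{rem}

\begin{rem}\label{rem:inv}
The theorem also holds if H4 is assumed only for sets that the flow maps \emph{onto} themselves. In place of Step 2, let $\Omega$ be the set of weak $L^1$ limits of sequences $u_{t_k}$ with $t_k\to\infty$. Every such sequence is bounded in $L^\infty$, so it has a weakly convergent subsequence. As $T_s$ is weakly continuous, $T_s\Omega=\Omega$; for surjectivity, extract a limit from $u_{t_k-s}$. Step 1 gives $Dv=0$ for $v\in\Omega$. Applying H4 to $\{\pi(1+v)/2:v\in\Omega\}$ yields $\Omega=\{1\}$, and hence $V=L^\infty$.
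\end{rem}

\begin{rem}\label{rem:smooth}
In general, H4 cannot be restricted to differentiable densities. Take $n=1$, $J=0$, $H=x^2/2$ and $h=\tanh x$. The only $C^1$ element of $\mathscr{I}$ is $\pi$, yet $\pi(1+\frac12\operatorname{sgn}x)$ is a second positive stationary solution. The restriction is harmless when solutions are smooth for $t>0$, as under the parabolic H\"ormander condition \cite{Hormander}. In that case Step 2 gives $T_sw=0$ for all $s>0$, and $w=0$ follows by narrow continuity.
\end{rem}

\section{Conclusion}

Assumption H4 is an observability condition for the linear equation \eqref{eq:u} with output $h^\top\nabla u$. The energy estimate makes this output tend to zero against every test field. For a smooth, well-posed equation satisfying H1, H2 and H4, duality then gives convergence of every initial density to $\pi$. As in \cite{WLF}, no rate is obtained.

\section{Appendix}

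We use Kolmogorov's backward equation, which requires no ellipticity.

\begin{thmA}[{\cite[Chapter 5, Section 6]{Friedman}}]
Let $b:\R^n\to\R^n$, $\sigma:\R^n\to\R^{n\times d}$ and $u_0:\R^n\to\R$ be smooth and compactly supported. Let $Y^x$ solve the It\^o equation $dY=b(Y)\,dt+\sigma(Y)\,dW$ with $Y_0=x$. Then $v(t,x)=\mathbb{E}\,u_0(Y^x_t)$ is $C^1$ in $t$ and $C^2$ in $x$, with jointly continuous derivatives, and
\[
\partial_tv=\tfrac12\Tr(\sigma\sigma^\top\nabla^2v)+b\cdot\nabla v,\qquad v(0,\cdot)=u_0 .
\]
\end{thmA}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Take $\chi_k\in C_c^\infty$ equal to $1$ on the ball $B_k=\{|x|<k\}$, and replace $R-J$ by $\chi_k^2(R-J)$ in \eqref{eq:u}. The new equation has the form in Theorem A1, with $\sigma=\chi_kh$. It therefore has a classical solution $u^k$ with initial value $u_0$ and $0\le u^k\le\|u_0\|_\infty$. Its flux has compact support, so integration by parts is legitimate. As in \eqref{eq:energy}, we get
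\[
\ip{u_t^k}{1}=1,\qquad\frac{d}{dt}\|u^k_t\|_2^2=-\|\chi_kDu^k_t\|_2^2 .
\]
Once $B_k$ contains the supports of $\varphi$ and $\psi$, the function $u^k$ satisfies \eqref{eq:weak}, and $\ip{u^k_t}{D^*\psi}=\ip{\chi_kDu_t^k}{\psi}$. Hence
\begin{equation}\label{eq:cut}
\int_0^\infty\ip{u^k_t}{D^*\psi}^2\dd t
\le\|\psi\|_2^2\int_0^\infty\|\chi_kDu_t^k\|_2^2\dd t
\le\|u_0\|_2^2\,\|\psi\|_2^2 .
\end{equation}

By \eqref{eq:weak}, for each $\varphi\in C_c^\infty$ the functions $t\mapsto\ip{u_t^k}{\varphi}$ are uniformly bounded and uniformly Lipschitz for large $k$. Apply the Arzel\`a-Ascoli theorem to a countable set of such $\varphi$ that is dense in $L^2$. Along a subsequence, $u_t^k\to v_t$ weakly in $L^2$ for every $t$, and $t\mapsto v_t$ is weakly continuous. The limit is nonnegative and has $\ip{v_t}{1}=1$. It satisfies the time-integrated form of \eqref{eq:weak} by dominated convergence. So $\pi v_t$ is a solution with initial density $\pi u_0$, and uniqueness gives $v_t=u_t$. Fatou's lemma applied to \eqref{eq:cut} finishes the proof.
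\end{proof}

\begin{rem}\label{rem:SDE}
One may instead define the flow as the law of the diffusion with generator $\mathcal{L}$, assumed not to explode. Uniqueness for \eqref{eq:FPK} is then not needed. Indeed, $\pi u^k_t$ is the law at time $t$ of the diffusion obtained by replacing $R+J$ with $\chi_k^2(R+J)$ in $\mathcal{L}$, started from $\pi u_0$. That diffusion preserves $\pi$ and agrees with the original one until it leaves $B_k$. Its laws therefore converge in total variation to those of the original diffusion. This gives both the stated properties of $T_t$ and the convergence $u_t^k\to u_t$.
\end{rem}

\end{document}
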